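# ReACMo: The Exact Price of Angle Calibration in Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Second moments speed up stochastic gradient descent (SGD) by preconditioning it. The angle-calibrated moment method (ACMo) of Huang et al. seeks the same speed-up while keeping every step within a fixed angle $\varphi<90^\circ$ of the negative stochastic gradient. We determine how much of the speed-up any method with this property can obtain.

Consider stochastic convex optimization with bounded gradients and a preconditioner of condition number $\kappa$. Up to absolute constants, the best calibrated method needs
$$1+\min\{\kappa,\ \sqrt\kappa\,\cot\varphi\}$$
times as many samples as preconditioned SGD in the worst case. Thus, at every fixed positive angle, calibration can recover the square root of the gain from preconditioning, and no more. The upper bound comes from ReACMo, which puts a residual moment into the ACMo update. The lower bound holds for all randomized methods, even those that know the preconditioner. If gradients have only a bounded $q$-th moment, the optimal factor at a fixed angle is $\kappa^{q/(2q-2)}$.

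## 1 Introduction

SGD uses one learning rate for all directions and is slow when their scales differ. Adagrad [2] and Adam [3] use second moments to rescale the directions. If the appropriate rescaling has condition number $\kappa$, it can save a factor $\kappa$ in samples. The rescaled step, however, may be almost orthogonal to the gradient.

Huang et al. [1] asked whether momentum could provide the same benefit. Their method, ACMo, takes steps of the form
$$\theta_{t+1}=\theta_t-\alpha_t\Big(g_t+\beta\,\frac{\|g_t\|}{\|m\|+\delta}\,m\Big),\tag{1}$$
where $g_t$ is the current stochastic gradient and $m$ is a moment. The second term has norm at most $\beta\|g_t\|$, so the step lies within the angle $\varphi=\arcsin\beta$ of $-g_t$. Their default $\beta=0.9$ gives about $64^\circ$.

The rate stated in [1] is Euclidean, so it does not measure the gain from preconditioning. This leaves the motivating question open: *how much of the benefit of second moments can an angle-calibrated method have?*

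We answer it for stochastic convex optimization, allowing arbitrary moments, step sizes and memory. Our contributions are as follows.

- We find the minimax error of calibrated methods up to absolute constants, simultaneously in the horizon, the condition number and the angle (Theorem 4.1).
- We propose ReACMo, which calibrates any online optimizer. Its extra regret is bounded by a multiple of that optimizer's Euclidean path length (Theorem 4.2).
- We show that rare, one-sided samples cause the loss. Heavier tails increase it by a sharp amount, and symmetric noise almost removes it (Theorem 4.4 and Proposition 4.5).

The table gives worst-case sample complexity relative to preconditioned SGD, at a fixed angle $0<\varphi<\pi/2$.

| Methods | Stochastic gradients | Factor |
|---|---|---|
| Gradient-span methods, including ACMo | bounded | $\Omega(\kappa)$ |
| Best calibrated method | bounded mean square | $\Theta(\kappa)$ |
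| Best calibrated method | bounded $q$-th moment | $\Theta(\kappa^{q/(2q-2)})$ |
| Best calibrated method | bounded | $\Theta(\sqrt\kappa)$ |
| Best calibrated method | bounded, symmetric noise | at most polylogarithmic |

**Notations.** The Euclidean norm is $\|\cdot\|$, and $x_+=\max\{x,0\}$. For a positive definite matrix $P$, let $\|\theta\|_P^2=\theta^\top P\theta$ and $\|g\|_*^2=g^\top P^{-1}g$. We write $\chi=\sqrt\kappa$, $\beta=\sin\varphi$ and $q'=q/(q-1)$, with $q'=1$ when $q=\infty$. We set $\cot0=\infty$. The letters $c$ and $C$ denote positive absolute constants.

## 2 Related Work

**First Moment Optimizers.** Deflecting a subgradient by an earlier direction goes back to Camerini, Fratta and Maffioli [4]. Angle conditions are a standard safeguard for search directions [5], including momentum directions [6]. The case $\varphi=0$ is well studied for smooth deterministic problems. There the silver rate [7] is optimal among predetermined schedules [8], and adaptive or random schedules improve on it [9, 10]. We know of no earlier minimax result for stochastic methods in terms of both the angle and the geometry.

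**Second Moment Optimizers.** The gain from preconditioning is established in [2]. Levy and Duchi [11] study which geometries require it. A direct way to satisfy an angle condition is to limit the condition number of the preconditioner to order $1/\cos^2\varphi$, in the spirit of the clipping in AdaBound [12]. This gives the factor $1+\kappa\cos^2\varphi$, which is linear in $\kappa$. For bounded gradients, ReACMo improves this dependence quadratically.

**Techniques.** Storing the unexecuted part of an update is the idea of error feedback [13, 14]. Its usual analysis needs a fixed fraction of the residual to be executed at each step, at least in expectation. An angle constraint can forbid this indefinitely, so we use a different argument. Trading regret against movement is familiar from [15].

Our hard functions build on the chain of Nemirovski and Yudin [16], the random directions of [17], and the decreasing multiples of the norm in [18]. Arjevani et al. [19] slow a chain by revealing new directions only on rare samples. In our construction the new direction is revealed at once, and the angle constraint prevents the method from using it.

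## 3 The Proposed ReACMo

We first describe the obstacle that every calibrated method faces, and then give an update whose loss matches it.

### 3.1 Skewed Noise Blocks Calibrated Descent

Take orthogonal unit vectors $v,e$ with $\|v\|_*=\chi$ and $\|e\|_*=1$. Suppose the true gradient is $v+ae$. An unbiased oracle may return $v-ae$ with probability $1-p$, and add $(2a/p)e$ to this vector otherwise.

For $p=a/\chi$, all samples have dual norm $O(\chi)$, so preconditioned SGD is hardly affected. But if $a$ is a large multiple of $1/\cos\varphi$, every nonzero calibrated step on the common sample increases the loss. A calibrated method must wait about $\chi\cos\varphi$ samples before it can descend.

At small angles, the oracle can also add a sideways component to the rare samples. We show in Appendix B that this raises the waiting time to order $\min\{\kappa,\chi/\varphi\}$.

### 3.2 Residual Moments Pay for Blocked Steps

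ReACMo (Residual ACMo) feeds its gradients to a base optimizer, such as preconditioned SGD or Adagrad, whose iterates we call $u_t$. Its moment is the residual $m_t=\theta_t-u_t$. It moves along the direction in (1), with the step size that leaves the shortest residual.

> **Algorithm 1: ReACMo.**
>
> **Input:** $\beta\in(0,1)$ and a base optimizer with $u_1=0$. Set $\theta_1=m_1=0$.
>
> For $t=1,\dots,T$:
>
> 1. Receive a stochastic gradient $g_t$ at $\theta_t$.
> 2. Set $h_t=g_t+\beta\|g_t\|\,m_t/\|m_t\|$ and $\alpha_t=\langle m_t,h_t\rangle_+/\|h_t\|^2$. If $g_t=0$ or $m_t=0$, set $\alpha_th_t=0$.
> 3. Set $\theta_{t+1}=\theta_t-\alpha_th_t$.
> 4. Give $g_t$ to the base optimizer and receive $u_{t+1}$.
> 5. Set $m_{t+1}=m_t-\alpha_th_t+(u_t-u_{t+1})$.
>
> **Return:** $\theta_o=\frac1T\sum_{t=1}^T\theta_t$.

The residual may grow for a long time. It causes extra regret only when $\langle g_t,m_t\rangle>0$, and on those rounds the calibrated step shortens it. We can therefore charge the extra regret to the length removed, which in total is at most the length added by the base optimizer.

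## 4 Theoretical Results

A method starts at $\theta_1=0$ and receives one sample $g_t$ at each of $\theta_1,\dots,\theta_T$. It then outputs any point $\theta_o$. It may be randomized and may know $P$ and all the parameters below.

**Definition.** For $\varphi\in[0,\pi/2)$, a method is *$\varphi$-calibrated* if every step $\Delta_t=\theta_t-\theta_{t+1}$ satisfies
$$\langle g_t,\Delta_t\rangle\ge\cos\varphi\,\|g_t\|\,\|\Delta_t\|,$$
with $\Delta_t=0$ when $g_t=0$.

Unconstrained ACMo and ReACMo are both $(\arcsin\beta)$-calibrated. The $0$-calibrated methods are SGD with an arbitrary nonnegative step-size rule.

**Assumption 1.** The matrix $P$ has condition number at most $\kappa$. The function $f:\mathbb R^d\to\mathbb R$ is convex and has a minimizer $\theta^*$ with $\|\theta^*\|_P\le R$.

**Assumption 2.** At a point $\theta$, the oracle draws $g$ from a distribution depending only on $\theta$, with $\mathbb Eg\in\partial f(\theta)$ and $(\mathbb E\|g\|_*^q)^{1/q}\le G$. Here $q\in[2,\infty]$, and $q=\infty$ means $\|g\|_*\le G$ almost surely.

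Define the minimax error and a reference rate by
$$\mathcal E_q=\sup_{d,P}\ \inf_{\varphi\text{-calibrated}}\ \sup_{f,\text{ oracle}}\mathbb E\big[f(\theta_o)-f(\theta^*)\big],\qquad \mathrm{rate}(\Pi)=GR\min\Big\{1,\sqrt{\Pi/T}\Big\}.$$
Without the angle constraint, the minimax error has order $\mathrm{rate}(1)$ [16]. Thus $\Pi$ measures the overhead in samples.

**Theorem 4.1.** *For all $T\ge1$, $\kappa\ge1$ and $\varphi\in[0,\pi/2)$,*
$$c\cdot\mathrm{rate}(\Pi)\le\mathcal E_\infty\le C\cdot\mathrm{rate}(\Pi),\qquad \Pi=1+\min\{\kappa,\ \sqrt\kappa\cot\varphi\}.$$

Angles below $1/\sqrt\kappa$ gain only a constant factor over SGD. Matching preconditioned SGD requires an angle within $O(1/\sqrt\kappa)$ of a right angle. Every fixed $\beta\in(0,1)$ gives the overhead $\Theta(\sqrt\kappa)$. The lower bound uses dimension polynomial in $T$ and $\kappa$, and it holds even if the method also observes the exact values $f(\theta_t)$.

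The upper bound rests on an inequality that needs no statistical assumption.

**Theorem 4.2.** *For any base optimizer, any vectors $g_1,\dots,g_T$ and any $w$, ReACMo satisfies*
$$\sum_{t=1}^T\langle g_t,\theta_t-w\rangle\le\sum_{t=1}^T\langle g_t,u_t-w\rangle+\frac2\beta\max_t\|g_t\|\sum_{t=1}^T\|u_{t+1}-u_t\|.$$

In particular, the preconditioner can be learned during the run.

**Corollary 4.3.** *Let the base optimizer be diagonal Adagrad projected onto $[-D,D]^d$, with learning rates $\eta/\sqrt{v_{t,i}}$, where $v_{t,i}=\delta^2+\sum_{\tau\le t}g_{\tau,i}^2$ and $\delta>0$. Suppose $\|g_t\|\le G_2$ and $\sum_i\sqrt{v_{T,i}}\le V$. Put $W=G_2\sqrt{dT\ln(1+TG_2^2/\delta^2)}$. Then, for every $w\in[-D,D]^d$,*
$$\sum_t\langle g_t,\theta_t-w\rangle\le\frac{2D^2V}{\eta}+\eta\Big(V+\frac{2W}\beta\Big).$$

The best $\eta$ gives $O(DV+D\sqrt{VW/\beta})$. Here $DV$ is Adagrad's bound, and $DW$ is SGD's bound up to a logarithm. At a fixed angle, the added term is their geometric mean.

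The next two results describe the role of the noise.

**Theorem 4.4.** *For $q\in[2,\infty)$ and $\varphi\in(0,\pi/2)$, let $\Pi_q=1+(\sqrt\kappa\cos\varphi)^{q'}$. Then*
$$c\cdot\mathrm{rate}(\Pi_q)\le\mathcal E_q\le C\cdot\mathrm{rate}(\Pi_q/\sin\varphi).$$

At $q=2$, no calibrated method beats the order $1+\kappa\cos^2\varphi$ obtained by limiting the preconditioner.

**Proposition 4.5.** *Let $q=\infty$ and $\varphi>0$, and suppose $g-\mathbb Eg$ is symmetrically distributed at every point. Then some $\varphi$-calibrated method has expected error at most $C\cdot\mathrm{rate}\big(\beta^{-2}\ln^2(2\kappa T/\beta)\big)$.*

ReACMo uses the geometry through its base optimizer. This cannot be replaced by scalar weights on past gradients, whatever angles are allowed.

**Proposition 4.6.** *There is an instance of Assumptions 1 and 2, with an exact oracle, on which the following holds. Every method whose iterates and output lie in the span of the gradients already received has error at least $\frac12\mathrm{rate}(\kappa)$. This includes ACMo.*

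## 5 Conclusion

We determined the worst-case cost of keeping every step within a prescribed angle of the current stochastic gradient. With bounded gradients and a fixed angle, a calibrated method can obtain the square root of the gain from preconditioning. ReACMo attains this, and no other moment or step-size rule improves its order.

These results concern convex, possibly nonsmooth objectives with a general unbiased oracle. It remains open how much the cost falls when the objective is smooth, or when every sample is the gradient of a convex mini-batch loss.

## A Lemmas for the Upper Bounds

Rescaling $P$ leaves $GR$ unchanged, so assume $\kappa^{-1}I\preceq P\preceq I$. Then
$$\|g\|\le\|g\|_*,\qquad \|P^{-1}g\|\le\chi\|g\|_*\le\kappa\|g\|,\qquad\|\theta^*\|\le\chi R.\tag{2}$$
In Algorithm 1, put $r_t=\|m_t\|$, $r_t'=\|m_t-\alpha_th_t\|$ and $\ell_t=\|u_{t+1}-u_t\|$. Then $r_1=0$ and $r_{t+1}\le r_t'+\ell_t$.

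**Lemma A.1.** *At every step, omitting the index $t$, we have $r'\le r$ and*
$$\langle g,m\rangle+\beta\|g\|r\le2\|g\|\sqrt{r^2-r'^2}.\tag{3}$$
*Consequently,*
$$\langle g,m\rangle\le\frac2\beta\|g\|(r-r'),\qquad \langle g,m\rangle+\frac\beta2\|g\|r\le\frac4\beta\|g\|(r-r').\tag{4}$$

*Proof.* The cases $g=0$ and $m=0$ are immediate. Otherwise $0<\|h\|\le2\|g\|$, and the choice of $\alpha$ gives $r^2-r'^2=\langle m,h\rangle_+^2/\|h\|^2$. The left side of (3) equals $\langle m,h\rangle$, which proves (3).

For every $\lambda>0$,
$$2\sqrt{r^2-r'^2}\le2\sqrt{2r(r-r')}\le\lambda r+\frac2\lambda(r-r').$$
Taking $\lambda=\beta$ and $\lambda=\beta/2$ gives (4). ∎

Since $\sum_t(r_t-r_t')\le\sum_t(r_t-r_{t+1}+\ell_t)\le\sum_t\ell_t$, the first inequality in (4) yields
$$\sum_t\langle g_t,m_t\rangle\le\frac2\beta\max_t\|g_t\|\sum_t\ell_t.\tag{5}$$

**Lemma A.2.** *Use the base optimizer $u_{t+1}=u_t-\eta P^{-1}g_t$ with $\eta=R/(G\sqrt{AT})$, where*
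$$A=1+4\chi/\beta\quad(q=\infty),\qquad A=2+16\chi^{q'}/\beta\quad(2\le q<\infty).$$
*Then ReACMo has expected error at most $GR\sqrt{A/T}$.*

*Proof.* Expanding $\|u_{t+1}-\theta^*\|_P^2$ and summing gives
$$\sum_t\langle g_t,u_t-\theta^*\rangle\le\frac{R^2}{2\eta}+\frac\eta2\sum_t\|g_t\|_*^2.\tag{6}$$
The iterates are square integrable, because $\|\theta_t\|\le2\sum_{\tau<t}\ell_\tau$. Convexity, unbiasedness and $\theta_t=u_t+m_t$ therefore give
$$T\,\mathbb E[f(\theta_o)-f(\theta^*)]\le\frac{R^2}{2\eta}+\frac{\eta TG^2}2+\mathbb E\sum_t\langle g_t,m_t\rangle.$$
It suffices to bound the last term by $\eta TG^2(A-1)/2$. For $q=\infty$, this follows from (2) and (5).

For finite $q$, set
$$H=G\chi^{1/(q-1)},\qquad\mu=\frac{\beta}{4\eta\kappa},\qquad\Phi(r)=\frac{4H}\beta r+\mu r^2.$$
When $\|g_t\|\le H$, use the second inequality in (4). Otherwise use (3) and $2xy\le\mu y^2+x^2/\mu$. In both cases,
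$$\langle g_t,m_t\rangle+\frac\beta2\|g_t\|r_t\le\Phi(r_t)-\Phi(r_t')+\frac{\|g_t\|^2}{\mu}\mathbf 1\{\|g_t\|>H\}.$$
By (2), the update of the residual satisfies
$$\begin{aligned}\Phi(r_{t+1})-\Phi(r_t')&\le\frac{4H}\beta\ell_t+2\mu r_t\ell_t+\mu\ell_t^2\\&\le\frac{4H\eta\chi}\beta\|g_t\|_*+\frac\beta2\|g_t\|r_t+\frac\eta4\|g_t\|_*^2.\end{aligned}$$
Add these inequalities. The terms $\frac\beta2\|g_t\|r_t$ cancel, and $\Phi$ telescopes over $t$. Since $\mathbb E[\|g_t\|^2\mathbf 1\{\|g_t\|>H\}]\le G^qH^{2-q}$,
$$\mathbb E\sum_t\langle g_t,m_t\rangle\le\eta T\Big(\frac{4H\chi G}\beta+\frac{G^2}4+\frac{4\kappa G^qH^{2-q}}\beta\Big)=\eta TG^2\Big(\frac14+\frac{8\chi^{q'}}\beta\Big).\qquad∎$$

**Lemma A.3.** *Let $\varphi\ge\pi/4$. There is a linear change of variables that preserves $G$ and $R$ and reduces the condition number to at most $\max\{1,2\kappa\cos^2\varphi\}$. Every $\pi/4$-calibrated step in the new variables is $\varphi$-calibrated in the original ones.*

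*Proof.* Let $k=\min\{\kappa,1/(2\cos^2\varphi)\}$. Choose $\gamma\in[0,1]$ with $\kappa^\gamma=k$, and put $B=P^\gamma$.

In the variables $\tilde\theta=B^{1/2}\theta$, samples become $\tilde g=B^{-1/2}g$. The matrix $P^{1-\gamma}$ gives the same primal and dual norms as before, and its condition number is at most $\kappa/k$. For a $\pi/4$-calibrated step $\tilde\Delta=B^{1/2}\Delta$,
$$\langle g,\Delta\rangle=\langle\tilde g,\tilde\Delta\rangle\ge\frac{\|\tilde g\|\|\tilde\Delta\|}{\sqrt2}\ge\frac{\|g\|\|\Delta\|}{\sqrt{2k}}\ge\cos\varphi\,\|g\|\|\Delta\|.\qquad∎$$

## B Lemmas for the Lower Bounds

Rescaling $\theta$ and $f$ by positive numbers preserves angles. It therefore suffices to bound the error divided by $GR$ for one convenient pair $(G,R)$.

### B.1 The Hard Instance

Fix integers $n,M\ge2$ and parameters $a,b\ge0$ and $p\in(0,1]$. Split $\mathbb R^{2nM}$ into coordinate blocks $X_1,\dots,X_n,S_1,\dots,S_n$, each of dimension $M$. Let $P=\kappa^{-1}I$ on the $X_i$ and $P=I$ on the $S_i$.

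For $i=1,\dots,n$, draw the following independently and uniformly:

- a unit vector $v_i\in X_i$;
- an orthonormal pair in $S_i$, spanning a plane $E_i$;
- a number $c_i\in[n+1-i,\ n+\frac32-i]$.

Then $1\le c_i\le2n$ and $c_{i+1}\le c_i-\frac12$. Write $s_i(\theta)$ for the projection of $\theta$ onto $E_i$, and put $\Gamma(\theta)=1+\|\theta\|/(4n^2)$. Define
$$F_0=-n,\qquad F_i(\theta)=\langle v_i,\theta\rangle+a\|s_i(\theta)\|+c_i\Gamma(\theta),\qquad f=\max_{0\le i\le n}F_i.$$
The function $f$ is convex, and each $c_i\Gamma$ is $\frac12$-Lipschitz.

At $\theta^*=-6n\sum_iv_i$, we have $F_i\le-6n+2n+3\sqrt n\le-n$ for all $i\ge1$. So $\theta^*$ is a minimizer, $f(\theta^*)=-n$, and we can take $R=6n^{3/2}/\chi$.

The *active* index at $\theta$ is the smallest index attaining the maximum. At every call, the oracle tosses an independent coin that is *rare* with probability $p$ and *common* otherwise. It also draws an independent fair sign. If index $0$ is active, it returns $0$.

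Suppose instead that $i\ge1$ is active. Let $e=s_i(\theta)/\|s_i(\theta)\|$, using the first basis vector of $E_i$ if $s_i(\theta)=0$. Let $e^\perp$ be the quarter turn of $e$ in $E_i$. Put $z=v_i+c_i\nabla\Gamma(\theta)$, with $\nabla\Gamma(0)=0$, so that $\|z\|\le\frac32$. The oracle returns
$$g=z-ae+\mathbf 1\{\text{rare}\}\Big(\frac{2a}p\,e\pm b\,e^\perp\Big).\tag{7}$$
Its mean is $z+ae\in\partial f(\theta)$.

Fix a method. Let $\tau_i$ be the first $t\le T$ at which an index at least $i$ is active at $\theta_t$, with $\tau_i=\infty$ if there is none. Put $\zeta=1/(64n(T+1))$.

**Lemma B.1.** *For some $M$ polynomial in $n$, $T$ and $a$, and independent of the method, there is an event $\mathcal G$ of probability at least $3/4$ on which the following hold.*

*(i) If $\tau_i<\infty$, then at $\theta_{\tau_i}$ index $i$ is active, and*
$$|F_i-c_i\Gamma|\le\zeta\Gamma,\qquad F_i-F_j>(a+1)\|s_i\|\quad\text{for all }j\ne i.$$

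*(ii) If $\tau_n=\infty$, then $f(\theta_o)\ge0$.*

*Proof.* For each $i\ge1$, also run the method on $f^{<i}=\max_{j<i}F_j$, with the same coins, signs and internal randomness. This truncated run is independent of the data of pieces $i,\dots,n$. It agrees with the true run up to and including the point $\theta_{\tau_i}$. If $\tau_i=\infty$, the outputs agree too.

Let $\mathcal G$ be the event that, for every $i$ and each of the $T+1$ points $y$ queried or output in the $i$-th truncated run,
$$|\langle v_j,y\rangle|+(a+1)\|s_j(y)\|\le\zeta\Gamma(y)\quad\text{for all }j\ge i,\tag{8}$$
$$|f^{<i}(y)-c_i\Gamma(y)|>2\zeta\Gamma(y).\tag{9}$$

Given $y$, the density of $c_i$ is at most $2$, so (9) fails with probability at most $8\zeta$. The total failure probability of (9) is at most $1/8$.

Given $y$, the left side of (8) has mean at most
$$3(a+1)\|y\|/\sqrt M\le12(a+1)n^2\,\Gamma(y)/\sqrt M.$$
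By Markov's inequality, the total failure probability of (8) is at most $12(a+1)n^4(T+1)/(\zeta\sqrt M)$. Choose $M$ to make this at most $1/8$.

Now work on $\mathcal G$, at the point $\theta_{\tau_i}$. By (8), $|F_j-c_j\Gamma|\le\zeta\Gamma$ for all $j\ge i$. Hence $F_i-F_j\ge(\frac12-2\zeta)\Gamma>\zeta\Gamma$ for $j>i$, and the active index must be $i$.

It follows that $f^{<i}<F_i\le(c_i+\zeta)\Gamma$. Then (9) forces $f^{<i}<(c_i-2\zeta)\Gamma\le F_i-\zeta\Gamma$. Since $\zeta\Gamma\ge(a+1)\|s_i\|$ by (8), part (i) follows.

For (ii), apply (8) at the output to get $f\ge F_n\ge(c_n-\zeta)\Gamma\ge0$. ∎

### B.2 Each Stage Needs Rare Samples

When $\tau_{i+1}<\infty$, call the times $\tau_i,\dots,\tau_{i+1}-1$ a *completed stage*. On $\mathcal G$, every completed stage is nonempty.

**Lemma B.2.** *Suppose Assumption 2 holds with $G=5\chi$, and that on $\mathcal G$ every completed stage contains at least $K>0$ rare coins. Then on some realization of the instance, the method's expected error is at least $\mathrm{rate}(K/p)/150$, provided $n=\lceil4pT/K\rceil+1$.*

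*Proof.* On $\mathcal G$, the event $\tau_n<\infty$ requires at least $(n-1)K\ge4pT$ rare coins. By Markov's inequality, this many occur with probability at most $1/4$. So with probability at least $1/2$, Lemma B.1(ii) gives an error of at least $n$.

Since $GR=30n^{3/2}$, the error averaged over instances is at least $GR/(60\sqrt n)$. Finally, $n\le6\max\{1,pT/K\}$ and $60\sqrt6<150$. ∎

Taking $a=b=0$ and $p=K=1$ recovers the classical bound
$$\mathcal E_q\ge\mathrm{rate}(1)/150.\tag{10}$$
The next two lemmas use the angle constraint.

**Lemma B.3.** *If $\chi\cos\varphi\ge7$, then for every $q\in[2,\infty]$,*
$$\mathcal E_q\ge\mathrm{rate}\big((\chi\cos\varphi/7)^{q'}\big)/150.$$

*Proof.* Take $a=7/\cos\varphi\le\chi$, $b=0$ and $p=(a/\chi)^{q'}$. Minkowski's inequality applied to (7) gives
$$(\mathbb E\|g\|_*^q)^{1/q}\le2\chi+a+2ap^{-1/q'}\le5\chi.$$

Consider a step $\Delta$ on a common coin. If index $0$ is active, then $\Delta=0$. Otherwise $g=z-ae$, and convexity and calibration give
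$$\begin{aligned}f(\theta-\Delta)-f(\theta)&\ge-\langle z+ae,\Delta\rangle=\langle g,\Delta\rangle-2\langle z,\Delta\rangle\\&\ge\big((a-2)\cos\varphi-4\big)\|\Delta\|\ge\|\Delta\|.\end{aligned}$$
Therefore $\Lambda_i=f-(c_i-\frac14)\Gamma$ cannot decrease on a common coin.

On $\mathcal G$, Lemma B.1(i) and $c_{i+1}\le c_i-\frac12$ give $\Lambda_i(\theta_{\tau_i})>0>\Lambda_i(\theta_{\tau_{i+1}})$. So every completed stage contains a rare coin. Apply Lemma B.2 with $K=1$. ∎

**Lemma B.4.** *If $64/\chi\le\varphi\le1/8$, then*
$$\mathcal E_\infty\ge\mathrm{rate}\big(\chi/(4160\varphi)\big)/150.$$

*Proof.* Take $a=16$, $b=\chi$ and $p=64/(\varphi\chi)$. Then $2a/p=\varphi\chi/2$, and every sample has $\|g\|_*\le5\chi$. We show that on $\mathcal G$ every completed stage contains more than $K=1/(65\varphi^2)$ rare coins. The result then follows from Lemma B.2.

Fix $i$ with $\tau_i<\infty$. For an iterate $\theta$ at a time $t\ge\tau_i$, let $Q=\|s_i(\theta)\|$. Let $Z$ be the norm of the component of $\theta-\theta_{\tau_i}$ orthogonal to $E_i$. Write $Q_0$ for the value of $Q$ at time $\tau_i$.

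*Step 1: index $i$ is active whenever $Z\le Q/2$.* For $j\ne i$, the difference $F_i-F_j$ is a sum of three terms:

- $a\|s_i\|$;
- an $(a+2)$-Lipschitz function that does not depend on the $E_i$ component;
- a $1$-Lipschitz multiple of $\Gamma$.

Since $\|\theta-\theta_{\tau_i}\|\le Z+Q+Q_0$, the change in $F_i-F_j$ since time $\tau_i$ is at least
$$a(Q-Q_0)-(a+2)Z-(Z+Q+Q_0)=15Q-19Z-17Q_0\ge-17Q_0.$$
Its initial value exceeds $17Q_0$ by Lemma B.1(i), so it is still positive.

*Step 2: the effect of one step.* Suppose $i$ is active and the step $\Delta$ has length $\ell$. Write $Q^+,Z^+$ for the values after the step.

A common sample makes an angle at most $\arcsin(3/32)<1/8$ with $-e$. Thus $\Delta$ makes an angle at most $1/4$ with $-e$, and $\|\Delta+\ell e\|\le\ell/4$. Since $s_i(\theta)=Qe$,
$$Q^+\ge Q+\tfrac34\ell,\qquad Z^+\le Z+\tfrac14\ell.\tag{11}$$

A rare sample differs from $\pm\chi e^\perp$ by $z+(\varphi\chi/2-16)e$, which has norm at most $\varphi\chi/2$. Its angle with $\pm e^\perp$ is therefore at most $\varphi$, and $\|\Delta\mp\ell e^\perp\|\le2\varphi\ell$. Hence
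$$Q^+\ge\sqrt{Q^2+\ell^2}-2\varphi\ell,\qquad Z^+\le Z+2\varphi\ell.\tag{12}$$

*Step 3: an invariant.* Put $\omega_k=\sqrt{1/9+9k\varphi^2}$. For $0\le k\le K$, we have $\frac13\le\omega_k\le\frac12$. We claim that $Z\le\omega_kQ$ as long as the number $k$ of rare coins used since time $\tau_i$ is at most $K$.

Initially $Z=0$, so the claim holds. Whenever it holds, Step 1 shows that $i$ is active, so Step 2 applies to the next step. A common coin preserves the claim by (11) and $\omega_k\ge\frac13$.

For a rare coin with $k+1\le K$, (12) and the Cauchy–Schwarz inequality give
$$Z^++2\varphi\ell\,\omega_{k+1}\le\omega_kQ+3\varphi\ell\le\omega_{k+1}\sqrt{Q^2+\ell^2}.$$
Thus $Z^+\le\omega_{k+1}Q^+$, which completes the induction.

Index $i$ therefore stays active until more than $K$ rare coins have been used. ∎

## C Proofs in Section 4

### C.1 Proof of Theorem 4.1

*Upper bound.* The output $0$ has error at most $GR$. Plain SGD is $0$-calibrated. By (2) and the Euclidean version of (6), it achieves error $\chi GR/\sqrt T$.

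It remains to achieve the overhead $O(1+\chi\cot\varphi)$. For $0<\varphi\le\pi/4$, apply Lemma A.2 and use $1/\sin\varphi\le\sqrt2\cot\varphi$. For $\varphi>\pi/4$, change variables by Lemma A.3 and run ReACMo with $\beta=1/\sqrt2$. Its overhead is $O(1+\chi\cos\varphi)$, and $\cos\varphi\le\cot\varphi$.

*Lower bound.* If $\chi<512$ or $\chi\cos\varphi<7$, then $\Pi$ is bounded by an absolute constant, and (10) suffices. Otherwise there are two cases.

If $\varphi\ge1/8$, apply Lemma B.3 with $q=\infty$ and use $\cos\varphi\ge\sin(1/8)\cot\varphi$.

If $\varphi<1/8$, put $\tilde\varphi=\max\{\varphi,64/\chi\}\le1/8$. Every $\varphi$-calibrated method is also $\tilde\varphi$-calibrated. Apply Lemma B.4 at $\tilde\varphi$ and use
$$\chi/\tilde\varphi\ge\min\{\chi\cot\varphi,\ \kappa/64\}.$$

The coupling in Lemma B.1 is unchanged if the method observes function values, because $f=f^{<i}$ at all iterates before time $\tau_i$. ∎

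### C.2 Proofs of Theorem 4.2 and Corollary 4.3

Theorem 4.2 follows from (5) and $\theta_t=u_t+m_t$.

For the corollary, apply the one-step projection inequality in each coordinate and sum, as in [2]. This gives
$$\sum_t\langle g_t,u_t-w\rangle\le\sum_i\Big(\frac{2D^2}\eta\sqrt{v_{T,i}}+\frac\eta2\sum_t\frac{g_{t,i}^2}{\sqrt{v_{t,i}}}\Big)\le\Big(\frac{2D^2}\eta+\eta\Big)V.$$
Also $\sum_tg_{t,i}^2/v_{t,i}\le\ln(v_{T,i}/\delta^2)$. Since projection is nonexpansive, the Cauchy–Schwarz inequality gives
$$\sum_t\ell_t\le\eta\Big(T\sum_{i,t}\frac{g_{t,i}^2}{v_{t,i}}\Big)^{1/2}\le\frac{\eta W}{G_2}.$$
Substitute both bounds into Theorem 4.2. ∎

### C.3 Proof of Theorem 4.4

The lower bound follows from Lemma B.3 when $\chi\cos\varphi\ge7$, and from (10) otherwise. The constants are absolute because $q'\le2$.

For the upper bound, the output $0$ again has error at most $GR$. If $\varphi\le\pi/4$, apply Lemma A.2 and use $\chi^{q'}\le2(\chi\cos\varphi)^{q'}$. If $\varphi>\pi/4$, first apply Lemma A.3. This replaces $\chi^{q'}$ by at most $2\Pi_q$ and $\beta$ by $1/\sqrt2$. ∎

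### C.4 Proof of Proposition 4.5

Set
$$I=\lceil8\beta^{-2}\ln(2\chi T)\rceil,\qquad J=\lceil\log_2(I\chi T)\rceil,\qquad N=\lfloor T/(IJ+1)\rfloor.$$
If $N=0$, output $0$. Otherwise start with $\theta=u=0$, put $\eta=R/(G\sqrt N)$, and run $N$ rounds. Throughout, $m=\theta-u$.

In each round, first hold $u$ fixed and draw samples. Take the step of Algorithm 1 when $\langle g,m\rangle>0$, and stay in place otherwise. Stop after $I$ moves or $J$ consecutive stays, and call the current point $y$. Then draw one fresh sample $g$ at $y$ and set $u\leftarrow u-\eta P^{-1}g$. A round uses at most $IJ+1$ samples. Output the average of the $N$ points $y$.

By (2), we always have $\|m\|\le N\eta\chi G=\chi R\sqrt N$. By (3), every move multiplies $\|m\|^2$ by at most $1-\beta^2/4$.

Write $\bar g$ for the oracle's mean at the current point. If $\langle\bar g,m\rangle>0$, symmetry implies that each sample causes a move with probability at least $1/2$. So a round ends by $J$ stays at such a point with probability at most $I2^{-J}$. Just before the fresh sample is drawn, we therefore have
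$$\mathbb E\langle\bar g,m\rangle\le G\chi R\sqrt N\big(e^{-\beta^2I/8}+I2^{-J}\big)\le\frac{2GR}{\sqrt N}.$$
Combine this with (6) for the $N$ fresh samples. By convexity, the expected error is at most $3GR/\sqrt N$. Finally, $IJ+1\le C\beta^{-2}\ln^2(2\kappa T/\beta)$. ∎

### C.5 Proof of Proposition 4.6

We place the classical instance of [16] in a suitable geometry. Let $n=\max\{T+1,\lceil\kappa\rceil\}$, let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$, and put $v=n^{-1/2}\sum_ie_i$. Define
$$f(\theta)=\max\{\langle e_1,\theta\rangle,\dots,\langle e_n,\theta\rangle,-\chi/\sqrt n\},\qquad P=I-(1-\kappa^{-1})vv^\top.$$
The oracle returns the gradient of the first maximal piece. The minimizer $-\chi v$ has $P$-norm $1$, and $\|e_i\|_*^2=1+(\kappa-1)/n\le2$. So we can take $R=1$ and $G=\sqrt2$.

By induction, the iterate $\theta_t$ of a gradient-span method is supported on the first $t-1$ coordinates. Its output is supported on the first $T<n$ coordinates, so $f(\theta_o)\ge0$. Since $n\le2\max\{T,\kappa\}$, the error is at least
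$$\chi/\sqrt n\ge\tfrac12\,\mathrm{rate}(\kappa).\qquad∎$$
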